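# The Worst-Case Gap to Capacity of Noise Recycling in Balanced Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Noise Recycling, the noise recovered from a decoded channel is used to clean the output of another, orthogonal, channel. We determine how much sum rate this can lose relative to joint decoding. We consider $m$ independently encoded channels with arbitrary fixed powers and jointly Gaussian noise that is *balanced*, meaning that all partial correlations are nonnegative after the signs of some channels are reversed. Gauss–Markov noise and a common Gaussian interferer are examples.

For balanced noise, recycling along the rate-optimal spanning tree loses at most $(m-1)/2$ bits, and this is best possible for every $m$. If each channel may recycle the noise of all previously decoded channels, the loss is at most $(m/6)\log_2 3\approx0.264\,m$ bits. This is best possible when $3$ divides $m$, and within $0.06$ bit of best possible for every $m\ge2$. The converses allow arbitrary codes and decoders, and a decoding order chosen from the received signals. We also show that the loss of spanning-tree recycling is unbounded for every unbalanced sign pattern of partial correlations.

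## I. Introduction

Channels that are separated in time or frequency do not interfere with one another, but their noises are often correlated. Cohen, Solomon, Duffy and Médard [1] introduced Noise Recycling to exploit this correlation while keeping a separate code and decoder on each channel. A channel that has been decoded reveals its noise. A second decoder uses that noise to predict, and remove, part of its own. We call the first channel the *parent* of the second.

In [1] each channel has at most one parent, selected by a Maximum Directed Spanning Tree (MDST). That paper proves an achievable region for $m$ channels and an upper bound for a pair of channels. It finds numerically that the gap to capacity is small for Gauss–Markov noise on two and four channels. We ask how large the gap can be, and how much of it can be removed by allowing more parents.

A simple example suggests the answer. Let $Z_j=W+\Xi_j$, where $W$ is a very strong common interferer and the $\Xi_j$ are independent with unit variance. Give each channel a large power $s$. Joint decoding achieves a sum rate of about $\frac{m-1}{2}\log s$. With Noise Recycling, the lead channel carries almost nothing, and every other channel sees approximately the noise $\Xi_j-\Xi_i$, of variance $2$. The loss is therefore about $(m-1)/2$ bits. Averaging all earlier noises reduces the loss to $\frac12\log m$. The receiver may, however, face many independent groups of this kind, and $\frac1{2k}\log k$ is largest for groups of size $k=3$.

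We prove that these examples are the worst cases among all balanced Gaussian noises and all choices of powers. The worst-case losses in sum rate are

$$
\frac{m-1}{2}\ \text{ bits with one parent},\qquad \frac m6\log 3\ \text{ bits with any number of parents, when } 3\mid m .
$$

Both bounds hold at every Signal to Noise Ratio (SNR), however ill-conditioned the covariance is. As far as we know, neither a bound of this kind nor a matching converse was previously available for Noise Recycling.

Noise Recycling is related to decision feedback. Minimum mean square error decision feedback attains the sum capacity [2], but it filters the outputs of channels that have not yet been decoded. Recycling all earlier noises is equivalent to zero-forcing decision feedback [3] on the whitened channel. For a fixed channel, successive zero-forcing is known to be optimal as the SNR tends to infinity [4], and its decoding order is studied in [5]. Those results give no bound that is uniform in the covariance and the powers.

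For a fixed covariance, the high-SNR limit of the one-parent loss is the divergence between the noise and its Chow–Liu tree [6]. Our proof builds on two ideas from the study of Gaussian graphical models. Lauritzen, Uhler and Zwiernik [7] use single-linkage clustering to construct a test matrix for a log-determinant problem under total positivity, and their construction can be used to bound this limit. Kelner, Koehler, Meka and Moitra [8] rescale such models to electrical networks and bound conditional variances by effective resistances. The new difficulty here is to handle finite, unequal powers with no loss in the constants.

Section II gives the model. Section III-A identifies the largest sum rate that Noise Recycling can achieve, Section III-B bounds its gap to capacity for balanced noise, and Section III-C shows that the bounds are tight. Section IV treats unbalanced noise. The longer proofs are in the appendices.

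## II. System Model

Let $V=\{1,\dots,m\}$. We write $\log$ for the base-2 logarithm, $e_j$ for a coordinate vector, $\mathbf 1_A$ for the indicator vector of a set $A$, and $J$ for an all-ones matrix. The channel outputs over a block of length $n$ are

$$
\vec Y_j=\vec x_j+\vec Z_j,\qquad j\in V .
$$

The noise is independent across time. At each time, $(Z_1,\dots,Z_m)\sim\mathcal N(0,K)$ with $K$ positive definite. The messages are independent and uniform, and are encoded separately. Every codeword of channel $j$ satisfies $\|\vec x_j\|^2\le nP_j$, where $P_j>0$. Put $P=\operatorname{diag}(P_j)$. With joint decoding this is a Gaussian vector multiple access channel, whose sum capacity is [9]

$$
C=\tfrac12\log\det\left(I+PK^{-1}\right).
$$

For $m=2$, this is the upper bound derived in [1].

For $j\notin S$, let $\sigma^2_{j|S}$ be the variance of $Z_j$ given $(Z_i)_{i\in S}$. Conditioning on these variables deletes the rows and columns $S$ from $K^{-1}$, so

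$$
1/\sigma^2_{j|S}=\min\{f^TK^{-1}f:\ f_j=1,\ f_i=0\text{ for } i\in S\}.\tag{1}
$$

The partial correlation of $Z_i$ and $Z_j$ has the sign of $-(K^{-1})_{ij}$. The noise is **balanced** if multiplying some of the $Z_j$ by $-1$ makes all off-diagonal entries of $K^{-1}$ nonpositive. In statistics, such distributions are called signed MTP$_2$ [7]. They include:

- Gauss–Markov noise, and any Gaussian noise that is Markov on a tree;
- independent noises plus one common interferer, received with arbitrary gains;
- Gaussian Markov fields with nonnegative couplings on any graph.

A **$d$-parent order** $\pi$ assigns to each channel $j$ a set $\pi(j)\subseteq V\setminus\{j\}$ of at most $d$ parents, with no directed cycles.

A **$d$-parent scheme** has a code for each channel, and a decoder $\phi_{j,S}$ for each channel $j$ and each possible parent set $S$. The receiver selects a $d$-parent order $\pi$ and decodes parents before their children. Decoder $\phi_{j,\pi(j)}$ is an arbitrary function of $\vec y_j$ and of the noise estimates $\vec y_i-\hat{\vec x}_i$, $i\in\pi(j)$. The choice of $\pi$ may depend on all received signals, and may even be made by a genie who knows the messages. An error occurs if any message is decoded incorrectly.

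With $d=1$, this covers the static and dynamic schemes of [1]. It also covers their re-recycling when only correct decodings are recycled, because the first correct decodings of the channels then define an order.

## III. Gap to Capacity with Noise Recycling

### A. Optimal Decoding Order

Define

$$
R(\pi)=\sum_{j\in V}\tfrac12\log\Big(1+\frac{P_j}{\sigma^2_{j|\pi(j)}}\Big),\qquad \Delta_d=C-\max_{\pi}R(\pi),
$$

where the maximum is over $d$-parent orders. We write $\Delta_{\rm all}$ for $\Delta_{m-1}$. The following lemma shows that $\Delta_d$ is the operational gap to capacity.

**Lemma III.1.** *The supremum of the sum rates that $d$-parent schemes achieve with vanishing error probability is $\max_\pi R(\pi)$.*

*Proof.* Fix $\pi$. Given the true noises of its parents, channel $j$ can subtract the conditional mean of its own noise. What remains is a white Gaussian channel of variance $\sigma^2_{j|\pi(j)}$, independent of the parents' noises. Capacity-achieving codes and a union bound over the first decoder to fail give achievability, as in [1].

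Conversely, suppose that the error probability vanishes, and let $N$ be the number of orders. For infinitely many $n$, one fixed order $\pi$ decodes all messages with probability at least $1/(2N)$. On that event every noise estimate is exact. Hence each $\phi_{j,\pi(j)}$, when given the true noises of its parents, succeeds with probability at least $1/(2N)$.

The strong converse for the white Gaussian channel [10] says that the success probability tends to zero at any fixed rate above capacity. The rate of channel $j$ is therefore at most the $j$-th term of $R(\pi)$. ∎

For $d=1$, the best order is an MDST of the graph constructed in [1], with each SNR weight $w$ replaced by the rate $\frac12\log(1+w)$. Edmonds' algorithm [11] finds it in polynomial time. Our guarantee is for this rate-weighted tree. Our converse applies to every tree, including the SNR-weighted one.

### B. Achievable Sum Rate

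**Theorem III.2.** *For balanced Gaussian noise on $m$ channels and any powers,*

$$
\Delta_1\le\frac{m-1}{2}.
$$

*Proof.* See Appendices A and B. ∎

The proof bounds the determinant in $C$ by testing it against a hierarchical covariance matrix. The hierarchy is obtained by clustering the channels, and the variance assigned to each cluster is damped according to the powers of its members. The same damping controls both the trace and the determinant in the test.

**Theorem III.3.** *For balanced Gaussian noise on $m$ channels and any powers,*

$$
\Delta_{\rm all}\le\frac m6\log3 .
$$

*Proof.* See Appendices A and C. ∎

The order used in Theorem III.3 is found by sorting. If the graph of nonzero entries of $K^{-1}$ is connected, give channel $j$ the score $K_{1j}^2/P_j$, and add $K_{11}$ to the score of channel $1$. Decode in decreasing order of score. If the graph is disconnected, do this in each component.

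The comparison in [1] also includes cooperating encoders. A standard estimate of the gain from cooperation (cf. [12]) extends our bounds to that case, although we do not claim that the resulting constants are sharp.

**Corollary III.3.1.** *For balanced Gaussian noise, one-parent recycling is within $0.77m$ bits of the capacity with joint encoding and decoding under the same per-channel powers. Recycling from all earlier channels is within $0.53m$ bits of it.*

*Proof.* Scale the channels so that $P=I$. Let $\mu_i$ be the eigenvalues of $K^{-1}$, and let $s_i$ be the input variances along its eigenvectors, so that $\sum_i s_i\le m$. By Hadamard's inequality, the mutual information is at most $\frac12\sum_i\log(1+\mu_is_i)$. Since

$$
1+\mu s\le(1+\mu)\max(1,s)\le(1+\mu)e^{s/e},
$$

it is at most $C+m(\log e)/(2e)$. Now apply Theorems III.2 and III.3. ∎

### C. Upper Bound on Sum Rate

The next theorem shows that the two guarantees cannot be improved, apart from $0.06$ bit in the second when $3\nmid m$. By Lemma III.1, this holds for every choice of codes, decoders and dynamic order.

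**Theorem III.4.** *Let $m\ge2$, and take suprema over balanced covariances and powers. Then*

$$
\sup\Delta_1=\frac{m-1}{2},\qquad \frac m6\log3-0.06\le\sup\Delta_{\rm all}\le\frac m6\log3 .
$$

*The last inequality is an equality when $3$ divides $m$. The lower bounds already hold with equal powers and equal noise variances.*

*Proof.* See Appendix D. ∎

Moderate parameters come close to the one-parent limit. If every pair of channels has correlation $\rho\in(0,1)$ and every channel has the same SNR, then as $m\to\infty$,

$$
\frac{\Delta_1}{m}\to\frac12\log\frac{1+\mathrm{SNR}/(1-\rho)}{1+\mathrm{SNR}/(1-\rho^2)} .
$$

This is about $0.46$ bit at $\rho=0.9$ and an SNR of 10 dB.

## IV. Noise Recycling in Unbalanced Noise

A *sign pattern* is a graph on $V$ whose edges are labelled positive or negative. A covariance has this pattern if its partial correlations have the indicated signs on the edges and vanish elsewhere. A cycle is *negative* if it has an odd number of negative edges. Negative cycles are also used in [13], in converses concerning diminishing returns of Gaussian measurements. Here they determine whether a spanning tree suffices.

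**Theorem IV.1.** *Fix a sign pattern on $m$ channels. If it has no negative cycle, then $\Delta_1\le(m-1)/2$ for every covariance with that pattern and all powers. If it has a negative cycle, then $\Delta_1$ is unbounded over covariances with that pattern, even with unit powers.*

*Proof.* See Appendix D. ∎

Thus balance is the weakest condition on the sign pattern under which the one-parent gap is bounded. With no condition on the noise, a bounded gap requires allowing all $m-1$ parents.

**Lemma IV.2.** *Over all Gaussian noise covariances and powers on $m\ge3$ channels, $\Delta_{m-2}$ is unbounded, while $\Delta_{\rm all}\le m/2$.*

*Proof.* Take $P=I$ and $K^{-1}=I+tJ$, so that $C\to\infty$ as $t\to\infty$. If $|S|\le m-2$, there is an index $i\notin S\cup\{j\}$. Taking $f=e_j-e_i$ in (1) gives $\sigma^2_{j|S}\ge1/2$. Hence $R(\pi)$ stays bounded for every $(m-2)$-parent order.

For the second claim, expand $\det(K+P)=\sum_{S\subseteq V}\det K_{S,S}\prod_{j\notin S}P_j$, and let $S$ index the largest term. Decode the channels of $S$ first, and let every channel use all earlier ones as parents. Then $\prod_j\sigma^2_{j|\pi(j)}=\det K$, and

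$$
2^{2R(\pi)}\det K=\prod_j\big(P_j+\sigma^2_{j|\pi(j)}\big)\ge\det K_{S,S}\prod_{j\notin S}P_j\ge2^{-m}\det(K+P).
$$

The right side equals $2^{2C-m}\det K$. ∎

## V. Conclusion and Discussion

For balanced Gaussian noise, a single subtraction per channel comes within half a bit per channel of the sum capacity at every SNR. As the number of channels grows, this constant is exact. Allowing any number of parents lowers it to $\frac16\log3\approx0.264$ bit, and no further. A single negative cycle in the sign pattern makes the worst-case one-parent gap infinite.

We have not determined the constant for a fixed number $d\ge2$ of parents, which lies between these two values. Our converses also do not cover schemes in which an incorrect noise estimate contributes to a correct final decoding, or schemes that time-share between orders while reallocating power.

## Appendix A. Reduction to an Electrical Network

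Multiplying a channel by a nonzero constant, and its power by the square of that constant, changes neither $C$ nor $R(\pi)$. We may therefore assume that the off-diagonal entries of $K^{-1}$ are nonpositive.

We may also assume that the graph of nonzero entries of $K^{-1}$ is connected. Otherwise we recycle within each component, and the capacities and rates add. A component with one channel has no gap, so let $m\ge2$.

Write $K^{-1}=\alpha I-N$, where $N$ is symmetric, entrywise nonnegative and irreducible. Since $K$ is positive definite, the spectral radius of $N$ is less than $\alpha$. The Neumann series shows that every entry of $K$ is positive.

Put $v=Ke_1$ and divide channel $j$ by $v_j$. The new inverse covariance is $\operatorname{diag}(v)K^{-1}\operatorname{diag}(v)$, and its vector of row sums is $v_1e_1$. After this scaling,

$$
K^{-1}=L+\gamma e_1e_1^T,\qquad\gamma>0,
$$

where $L$ is the Laplacian of a connected graph with weights $w_{ij}\ge0$. That is, $f^TLf=\sum_{i<j}w_{ij}(f_i-f_j)^2$. Using the scaled powers, define

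$$
q_j=1/P_j+\gamma\,\mathbb 1\{j=1\},\qquad Q=\operatorname{diag}(q_j),
$$

$$
c(j,S)=\min\{f^TLf:\ f_j=1,\ f_i=0\text{ for }i\in S\}.
$$

By (1), $1/P_j+1/\sigma^2_{j|S}\ge q_j+c(j,S)$. Also, $\det(I+PK^{-1})=\det P\cdot\det(L+Q)$. Hence every order $\pi$ satisfies

$$
2^{2(C-R(\pi))}\le\frac{\det(L+Q)}{\prod_j\big(q_j+c(j,\pi(j))\big)}.\tag{2}
$$

We have $c(j,\emptyset)=0$, and $r_{ij}=r_{ji}=1/c(j,\{i\})$ is the effective resistance between $i$ and $j$. We will use Foster's theorem [14], which states that in a connected network on $m$ nodes,

$$
\sum_{i<j}w_{ij}r_{ij}=m-1.\tag{3}
$$

From now on we use only that $L$ is a connected Laplacian and that all $q_j$ are positive.

## Appendix B. Achievability Proof for One Parent

For $A\subseteq V$, put $q_A=\sum_{j\in A}q_j$. A one-parent order on $A$ is a rooted forest on $A$. Its *value* is a product with one factor for each $j\in A$. The factor is $q_j$ if $j$ is a root, and $q_j+1/r_{ij}$ if $j$ has parent $i$. Resistances always refer to the whole network.

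Let $\Psi_A$ be the largest value of a forest on $A$. By (2), Theorem III.2 follows from

$$
\det(L+Q)\le2^{m-1}\Psi_V.\tag{4}
$$

We construct a positive definite matrix $M$ such that

$$
\operatorname{tr}\big((L+Q)M\big)\le2m,\qquad\det M\ge2/\Psi_V.\tag{5}
$$

The eigenvalues of $(L+Q)M$ are positive. By the arithmetic–geometric mean inequality, the trace bound gives $\det(L+Q)\det M\le2^m$. Thus (5) implies (4).

### 1) The test matrix

Start with each channel as a singleton cluster. Repeatedly choose a pair $a,b$ in different clusters with the smallest $r_{ab}$, and merge their two clusters at *level* $r_{ab}$. The levels are nondecreasing, and the last cluster is $V$.

For a cluster $A$, let $h_A$ be the level at which it is formed, with $h_A=0$ for singletons. For $A\ne V$, let $u_A$ be the level at which it is merged into a larger cluster. Define

$$
t_A(u)=\frac{u-h_A}{1+q_Au}\quad(u\ge h_A),\qquad M=\sum_{A\ne V}t_A(u_A)\,\mathbf 1_A\mathbf 1_A^T+\frac2{q_V}J,
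$$

where the sum is over clusters. The singleton terms make $M$ positive definite.

### 2) The trace

Let $w(\partial A)=\mathbf 1_A^TL\mathbf 1_A$ be the total weight of the edges leaving $A$. Suppose that $A\ne V$ is merged through the pair $a\in A$, $b\notin A$. Using $f=\mathbf 1_A$ in the definition of $c(a,\{b\})$ gives $w(\partial A)\ge1/r_{ab}=1/u_A$. Consequently $w(\partial A)+q_A\le(1+q_Au_A)\,w(\partial A)$, and

$$
t_A(u_A)\,\mathbf 1_A^T(L+Q)\mathbf 1_A\le(u_A-h_A)\,w(\partial A).
$$

Let $u_{ij}$ be the level at which $i$ and $j$ first share a cluster. The merging rule gives $u_{ij}\le r_{ij}$. Over the clusters that contain $i$ but not $j$, the differences $u_A-h_A$ telescope to $u_{ij}$. The same is true with $i$ and $j$ exchanged. By (3),

$$
\sum_{A\ne V}(u_A-h_A)\,w(\partial A)=2\sum_{i<j}w_{ij}u_{ij}\le2(m-1).
$$

Since $L\mathbf 1_V=0$, the last term of $M$ contributes exactly $2$ to the trace. This proves the first half of (5).

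### 3) A recursion for the determinant

For each cluster $A$ and each $u\ge h_A$, define a matrix indexed by $A$:

$$
M_A(u)=\sum_{A'\subsetneq A}t_{A'}(u_{A'})\,\mathbf 1_{A'}\mathbf 1_{A'}^T+t_A(u)J .
$$

The sum is over clusters strictly inside $A$. Since $J$ has rank one,

$$
D_A(u):=\det M_A(u)=D_A(h_A)+\beta_A\,t_A(u)\tag{6}
$$

for a constant $\beta_A>0$. For $u>0$ the matrix is positive definite, and the matrix determinant lemma gives $\beta_A=D_A(u)\,\mathbf 1^TM_A(u)^{-1}\mathbf 1$. For a singleton, $D_A(h_A)=0$ and $\beta_A=1$.

Suppose that $A$ and $B$ merge into $E$ at level $h$. Then $M_E(h)$ is block diagonal, with blocks $M_A(h)$ and $M_B(h)$. Writing $D_A=D_A(h)$ and $D_B=D_B(h)$, we obtain

$$
D_E(h)=D_AD_B,\qquad\beta_E=\beta_AD_B+\beta_BD_A.\tag{7}
$$

### 4) A recursion for the forests

For $z\in A$ and $u>0$, define $\Psi_A(z,u)$ in the same way as $\Psi_A$, except that the factor of $z$ is $q_z+1/u$ whenever $z$ is a root. This is the best value if $z$ is offered an outside parent at resistance $u$. Directly from the definition,

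$$
\Psi_A(z,u)\ge\Psi_A,\qquad\Psi_A(z,u)\ge\frac hu\,\Psi_A(z,h)\quad\text{for }u\ge h>0.\tag{8}
$$

Suppose again that $A$ and $B$ merge into $E$ at level $h=r_{ab}$, with $a\in A$ and $b\in B$. Take a forest on $A$ and a forest on $B$. If $b$ is a root, give it the parent $a$. The result is a forest on $E$. This construction and its mirror image give

$$
\Psi_E\ge\max\{\Psi_A\Psi_B(b,h),\ \Psi_A(a,h)\Psi_B\},\tag{9}
$$

$$
\Psi_E(z,u)\ge\Psi_A(z,u)\,\Psi_B(b,h)\qquad(z\in A).\tag{10}
$$

### 5) Comparing the recursions

**Lemma B.1.** *For every cluster $E$, every $z\in E$ and every positive $u\ge h_E$,*

$$
\text{(i)}\ \ \frac{q_E}{\beta_E}\le\Psi_E,\qquad\qquad\text{(ii)}\ \ \frac1{D_E(u)}\le\Psi_E(z,u).
$$

*Proof.* For a singleton, both statements are equalities. Let $E$ be formed from $A$ and $B$ as above, and assume both statements for $A$ and $B$. We use twice the fact that, for positive numbers, $(x+x')/(y+y')$ lies between $x/y$ and $x'/y'$.

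By (7), the induction hypothesis and (9),

$$
\frac{q_E}{\beta_E}\le\max\Big\{\frac{q_A}{\beta_AD_B},\frac{q_B}{\beta_BD_A}\Big\}\le\max\{\Psi_A\Psi_B(b,h),\ \Psi_B\Psi_A(a,h)\}\le\Psi_E.\tag{11}
$$

This proves (i).

For (ii), we may assume by symmetry that $z\in A$. By (6) and (7),

$$
D_E(u)=D_AD_B+(u-h)\,\frac{\beta_AD_B+\beta_BD_A}{(1+q_Au)+q_Bu}\ \ge\ \min\{T_1,T_2\},
$$

where

$$
T_1=D_B\Big(D_A+\beta_A\frac{u-h}{1+q_Au}\Big),\qquad T_2=D_AD_B+\Big(1-\frac hu\Big)\frac{\beta_BD_A}{q_B}.
$$

We show that both are at least $1/\Psi_E(z,u)$.

Since $u\ge h\ge h_A$,

$$
t_A(h)+\frac{u-h}{1+q_Au}\ge\frac{h-h_A}{1+q_Au}+\frac{u-h}{1+q_Au}=t_A(u).
$$

Thus $T_1\ge D_BD_A(u)$ by (6). The induction hypothesis and (10) now give

$$
1/T_1\le\Psi_A(z,u)\Psi_B(b,h)\le\Psi_E(z,u).
$$

The number $T_2$ is the convex combination of $uD_AD_B/h$ and $\beta_BD_A/q_B$ with weights $h/u$ and $1-h/u$. For the first of these numbers, the induction hypothesis, (8) and (10) give

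$$
\frac{h}{uD_AD_B}\le\frac hu\,\Psi_A(z,h)\Psi_B(b,h)\le\Psi_A(z,u)\Psi_B(b,h)\le\Psi_E(z,u).
$$

For the second, (11) and (8) give $q_B/(\beta_BD_A)\le\Psi_E\le\Psi_E(z,u)$. Both numbers are therefore at least $1/\Psi_E(z,u)$, and so is $T_2$. ∎

Finally, $M=M_V(h_V)+(2/q_V)J$. By part (i) of the lemma,

$$
\det M=D_V(h_V)+\frac{2\beta_V}{q_V}\ge\frac2{\Psi_V}.
$$

This proves the second half of (5), and hence Theorem III.2. ∎

## Appendix C. Achievability Proof for Any Number of Parents

Relabel the channels so that $q_1\ge\dots\ge q_m$. Take $\pi(j)=\{1,\dots,j-1\}$ and put $\delta_j=c(j,\pi(j))$. By (2), Theorem III.3 follows from

$$
\det(L+Q)\le3^{m/3}\prod_j(q_j+\delta_j).\tag{12}
$$

We eliminate the nodes in the order $m,m-1,\dots,1$. Each elimination passes some diagonal weight to a remaining node, and a potential function accounts for that weight.

### 1) The potential

Let $\lambda=(\ln3-1)/3=0.03287\ldots$. For $x\ge0$, define

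$$
\varepsilon(x)=\lambda\min_{i\in\{0,1,2,\dots\}}\big(i+2(x-i)^+\big),\qquad g(x)=\frac x3+\varepsilon(x).
$$

Both functions are nondecreasing. They are also subadditive, as one sees by adding the minimizing integers for two arguments. Moreover,

$$
\lambda x\le\varepsilon(x)\le2\lambda x,\qquad g(0)=0,\qquad g(1)=\tfrac13\ln3 .
$$

**Lemma C.1.** *For $\nu\ge1$ and $0\le\kappa\le\nu$,*

$$
\ln\frac{\nu^2}{\nu+(\nu-1)\kappa}+g(\kappa)\le g(\nu).
$$

*Proof.* Put

$$
F(\kappa)=\ln\frac{\nu^2}{\nu+(\nu-1)\kappa}-\frac{\nu-\kappa}3 .
$$

We must show that $F(\kappa)+\varepsilon(\kappa)\le\varepsilon(\nu)$. The function $F$ is convex, and $F(\nu)=0$. Also,

$$
F(\nu/2)=\ln\frac{2\nu}{\nu+1}-\frac\nu6\le\ln\frac43-\frac13<0,
$$

since the middle expression is largest at $\nu=2$. Hence $F\le0$ on $[\nu/2,\nu]$.

Next we check that $F(0)=\ln\nu-\nu/3$ is at most $\varepsilon(\nu)$, by comparing it with $\lambda(i+2(\nu-i)^+)$ for each $i$.

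- If $i\ge3$, this quantity is at least $3\lambda=\ln3-1$, which is the maximum of $\ln\nu-\nu/3$.
- If $i\le2$, it is at least $2\lambda(\nu-1)$. The maximum over $\nu$ of $\ln\nu-\nu/3-2\lambda(\nu-1)$ is $-\ln(\frac13+2\lambda)-1+2\lambda=-0.015\ldots$, which is negative.

Now let $\kappa_0=\varepsilon(\nu)/(2\lambda)$, which lies in $[\nu/2,\nu]$. If $\kappa\ge\kappa_0$, then $F(\kappa)\le0$ and $\varepsilon(\kappa)\le\varepsilon(\nu)$, as required. If $\kappa\le\kappa_0$, convexity gives

$$
F(\kappa)+\varepsilon(\kappa)\le F(\kappa)+2\lambda\kappa\le\max\{F(0),\ F(\kappa_0)+\varepsilon(\nu)\}\le\varepsilon(\nu).\qquad∎
$$

### 2) The elimination

We prove the following statement by induction on $k$. For every connected Laplacian $L$ on $\{1,\dots,k\}$, all $q_1\ge\dots\ge q_k>0$ and all $x_1,\dots,x_k\ge0$,

$$
\ln\det\Big(L+\operatorname{diag}\big(q_j(1+x_j)\big)\Big)\le\sum_{j=1}^k\big[\ln(q_j+\delta_j)+g(1)+g(x_j)\big].\tag{13}
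$$

Taking $k=m$ and all $x_j=0$ gives (12).

Write $q=q_k$, $\nu=1+x_k$ and $\delta=\delta_k=L_{kk}$, and put $\kappa=\nu\delta/(\nu q+\delta)\in[0,\nu]$. The last diagonal entry of the matrix in (13) is $\nu q+\delta$. A direct calculation gives

$$
\frac{\nu q+\delta}{q+\delta}=\frac{\nu^2}{\nu+(\nu-1)\kappa}.
$$

Lemma C.1 and the subadditivity of $g$ therefore yield

$$
\ln(\nu q+\delta)+g(\kappa)\le\ln(q+\delta)+g(1)+g(x_k).\tag{14}
$$

For $k=1$ we have $\delta=\kappa=0$, and (14) is (13).

Let $k\ge2$. Then $\delta>0$, and $p=(w_{ik}/\delta)_{i<k}$ is a probability vector. Let $L'$ be the Schur complement of $L$ obtained by eliminating node $k$. It is a connected Laplacian, with weights $w_{ij}+w_{ik}w_{jk}/\delta$. Its quadratic form is the minimum of $f^TLf$ over $f_k$, so $\delta_1,\dots,\delta_{k-1}$ are the same for $L'$ as for $L$.

Set $H=L'+\operatorname{diag}(q_j(1+x_j))_{j<k}$, which is positive definite. Eliminating node $k$ from the matrix in (13) leaves

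$$
H+\Big(\frac1\delta-\frac1{\nu q+\delta}\Big)\delta^2pp^T=H+\kappa q\,pp^T .
$$

The determinant of this matrix is $\det H\cdot(1+\kappa q\,p^TH^{-1}p)$, which is convex in $p$. It is therefore at most its value at some coordinate vector $e_i$. So the determinant in (13) is at most

$$
(\nu q+\delta)\,\det\big(H+\kappa q\,e_ie_i^T\big).
$$

The last matrix has the form in (13) on $k-1$ nodes, with $x_i$ increased by $\kappa q/q_i$. This increase is at most $\kappa$, because $q\le q_i$. By monotonicity and subadditivity, $g(x_i)$ grows by at most $g(\kappa)$. The induction hypothesis then bounds the left side of (13) by

$$
\ln(\nu q+\delta)+g(\kappa)+\sum_{j<k}\big[\ln(q_j+\delta_j)+g(1)+g(x_j)\big].
$$

Applying (14) completes the induction and proves Theorem III.3. ∎

## Appendix D. Upper Bound Proofs

### 1) Proof of Theorem III.4

By Theorems III.2 and III.3, it remains to exhibit systems with a large gap. Consider a group of $k$ channels with $K=I+\tau J$, $\tau>0$, and common power $s$. The noise is balanced, since $K^{-1}=I-\frac{\tau}{1+k\tau}J$. We have

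$$
C=\frac{k-1}2\log(1+s)+\frac12\log\Big(1+\frac s{1+k\tau}\Big),\qquad\sigma^2_{j|S}=1+\frac1{|S|+1/\tau}.
$$

Let $\tau\to\infty$ with $s$ fixed. Then $C\to\frac{k-1}2\log(1+s)$. The rate of a channel with $i\ge0$ parents tends to $\frac12\log\big(1+\frac{i}{i+1}s\big)$.

Every order has a channel with no parent. Taking $k=m$, we get

$$
\lim_{\tau\to\infty}\Delta_1=\frac{m-1}2\log\frac{1+s}{1+s/2},
$$

which tends to $(m-1)/2$ as $s\to\infty$.

With any number of parents, the channel decoded in position $i+1$ has at most $i$ parents. Hence

$$
\lim_{s\to\infty}\lim_{\tau\to\infty}\Delta_{\rm all}=\frac12\sum_{i=1}^{k-1}\log\frac{i+1}i=\frac12\log k .
$$

Now split the $m$ channels into independent groups of this kind, all with the same $\tau$ and $s$. A parent from another group does not change any conditional variance, so the gaps of the groups add.

If $3\mid m$, groups of three give $\frac m6\log3$. If $m\equiv2\pmod 3$, use one group of two and make the rest groups of three. If $m\equiv1\pmod3$, use one group of four instead. The shortfalls from $\frac m6\log 3$ are $\frac12\log(3^{2/3}/2)<0.03$ and $\frac12\log(3^{4/3}/4)<0.06$, respectively. ∎

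### 2) Proof of Theorem IV.1

By Harary's theorem [15], the nodes of a signed graph with no negative cycle can be split into two sets so that the negative edges are exactly the edges between the sets. Reversing the signs of the channels in one set shows that the noise is balanced, and Theorem III.2 applies.

Suppose instead that $1,2,\dots,\ell$ is a negative cycle, where $\ell\ge3$. Reversing the signs of channels preserves the sign of a cycle. We may thus assume that the edges $(j,j+1)$ are positive and that $(\ell,1)$ is negative.

Let $T$ be the signed adjacency matrix of this cycle. Whenever $e^{\mathrm i\theta\ell}=-1$, the vector $(e^{\mathrm i\theta j})_{j=1}^{\ell}$ is an eigenvector of $T$ with eigenvalue $2\cos\theta$. These vectors form a basis. The largest eigenvalue arises from $\theta=\pm\pi/\ell$. Therefore

$$
G=2\cos(\pi/\ell)\,I-T
$$

is positive semidefinite of rank $\ell-2$. The orthogonal projection onto its kernel has entries $\Pi_{ij}=\frac2\ell\cos\frac{\pi(i-j)}\ell$.

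Take $P=I$ and $K^{-1}=(I+tG)\oplus I_{m-\ell}$, and let $t\to\infty$. Then

$$
C=\frac{\ell-2}2\log t+O(1).
$$

On the other hand, $K\to\Pi\oplus I_{m-\ell}$. In this limit all variances are positive, and every correlation between distinct channels has absolute value at most $\cos(\pi/\ell)<1$. So $\sigma^2_{j|S}$ is bounded away from zero whenever $|S|\le1$, and every one-parent order has bounded sum rate. Hence $\Delta_1\to\infty$.

Finally, for each $t$, give the remaining edges of the pattern sufficiently small entries in $K^{-1}$, with the required signs. Since $\Delta_1$ is continuous in $K$, it remains unbounded. ∎

## References

[1] A. Cohen, A. Solomon, K. R. Duffy, and M. Médard, "Noise Recycling," arXiv:2006.04897, 2020. Conference version in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[2] M. K. Varanasi and T. Guess, "Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 1997.

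[3] A. Duel-Hallen, "Decorrelating decision-feedback multiuser detector for synchronous code-division multiple-access channel," *IEEE Trans. Commun.*, vol. 41, no. 2, 1993.

[4] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[5] A. U. Toboso, S. Loyka, and F. Gagnon, "Optimal detection ordering for coded V-BLAST," *IEEE Trans. Commun.*, vol. 62, no. 1, 2014.

[6] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

[7] S. Lauritzen, C. Uhler, and P. Zwiernik, "Maximum likelihood estimation in Gaussian models under total positivity," *Ann. Statist.*, vol. 47, no. 4, 2019.

[8] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," arXiv:1905.01282, 2019.

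[9] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011, ch. 9.

[10] K. Yoshihara, "Simple proofs for the strong converse theorems in some channels," *Kodai Math. Sem. Rep.*, vol. 16, 1964.

[11] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards B*, vol. 71, no. 4, 1967.

[12] T. Philosof and R. Zamir, "The cost of uncorrelation and noncooperation in MIMO channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.

[13] "Signed precision graphs and diminishing returns of Gaussian measurements," arXiv:2612.10331, 2026.

[14] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949.

[15] F. Harary, "On the notion of balance of a signed graph," *Michigan Math. J.*, vol. 2, 1953.
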